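# A SECOND DERIVATIVE SQP METHOD: A SHORT PROOF OF GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson proposed a second derivative sequential quadratic programming (SQP) method for minimizing an $\ell_1$-penalty function with a fixed penalty parameter. They proved that if the iterates and the model Hessians are bounded, then some iterate or some limit point is first-order critical. This paper gives a short, self-contained proof of that theorem. Testing the predictor and Cauchy subproblems at one point each yields a single inequality that serves for small and large trust-region radii alike. The proof needs no criticality measure, no lower bound on the step length, and no division into cases according to whether the radii approach zero. It covers all the accelerator options of the method, and it requires only continuously differentiable problem functions and positive semidefinite predictor matrices.

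**Key words.** nonlinear programming, sequential quadratic programming, $\ell_1$-penalty function, trust-region methods, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C55

## 1. Introduction

This paper concerns the sequential quadratic programming (SQP) method of Gould and Robinson [5] for the problem

$$(\ell_1\text{-}\sigma)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x)=f(x)+\sigma\|[c(x)]^-\|_1 .$$

Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, $\sigma>0$ is fixed, and $[v]^-$ has components $\min(0,v_i)$. The function $\phi$ is the usual exact penalty function for minimizing $f(x)$ subject to $c(x)\ge0$.

The method descends from Fletcher's S$\ell_1$QP method [4], whose theory calls for global minimizers of possibly nonconvex quadratic programs. Gould and Robinson instead solve a convex subproblem for a *predictor* step, minimize the nonconvex model along that step to obtain a *Cauchy* step, and optionally add an *accelerator* step. Their main result [5, Theorem 4.3] assumes twice continuously differentiable functions, bounded iterates, and bounded model Hessians. It asserts that some iterate or some limit point is first-order critical.

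Their proof uses the largest decrease of the linearized problem over a ball as a criticality measure, and it has two cases. When a subsequence of the radii tends to zero, it combines an argument of Fletcher [4, Theorem 14.5.1] with a lower bound of Yuan [10] on the length of the predictor step. Otherwise it bounds the Cauchy decrease by means of a minimum of eight terms [5, Corollary 2.5]. That bound rests on a second lemma of Yuan, a scaling property of the measure, and a three-case maximization of a quadratic. Both cases also use the continuity of the measure.

To our knowledge, no shorter proof of this theorem has appeared. Related methods are analyzed by Yuan [10], by Byrd et al. [2], whose predictor comes from a linear program, and by Burke and Engle [1]. A variant with no trust region on the predictor is studied in [6]. One could avoid the two cases by following the textbook pattern [3], which keeps the radius away from zero while a criticality measure stays away from zero. One would still have to bound the Cauchy decrease in terms of that measure and justify passing to the limit in it. The general frameworks of Manns [7] and, for smooth problems, of Rieussec and Bastin [9] take such a decrease bound as a hypothesis.

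We dispense with the measure and work with the model decrease per unit radius, denoted by $q_k$. For each direction in the unit ball and each small $t>0$, we show that the decrease of the linearized problem is at most a constant multiple of $q_k/t^3+t$. The radius update forces $q_k\to0$ along a subsequence. Letting first $k\to\infty$ and then $t\to0$ proves the theorem.

Several ingredients are borrowed. Comparing the predictor with a multiple of a fixed direction is Fletcher's device, used for vanishing radii in [5, (4.23)]. Our estimate along the predictor is a crude relative of [5, (2.14)]. The argument for Lemma 4.1, in which the radii must tend to zero and yet eventually cannot decrease, goes back to Powell [8]; Yuan [10] carried Powell's theory over to composite functions. The simplification comes from making the two comparisons at the scales $t$ and $t^2$ and leaving $t$ free until the end. No result of the cited papers is used in our proofs.

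Section 2 describes the steps and proves the basic inequality, and section 3 states the algorithm. The convergence theorem is proved in section 4, and section 5 comments on its scope.

**General notation and consequences.** We write $g(x)$ for the gradient of $f$ and $J(x)$ for the Jacobian of $c$. The symbols $g_k$, $c_k$, $J_k$, and $\phi_k$ denote values at the iterate $x_k$. The linear model and its decrease are

$$M^{\rm L}(s;x)=f(x)+g(x)^Ts+\sigma\|[c(x)+J(x)s]^-\|_1,\qquad \Delta M^{\rm L}(s;x)=\phi(x)-M^{\rm L}(s;x).$$

The function $\Delta M^{\rm L}(s;x)$ is continuous in $x$, concave in $s$, and zero at $s=0$. Hence

$$\Delta M^{\rm L}(\lambda s;x)\ge\lambda\,\Delta M^{\rm L}(s;x)\qquad\text{for }0\le\lambda\le1. \tag{1.1}$$

Since $g$ and $J$ are uniformly continuous on bounded sets and $\|[\,\cdot\,]^-\|_1$ is Lipschitz continuous, the mean value theorem gives

$$\phi(x+s)=M^{\rm L}(s;x)+o(\|s\|_\infty)\quad\text{as }s\to0,\text{ uniformly for $x$ in any bounded set.} \tag{1.2}$$

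A point $x$ is *first-order critical*, or simply *critical*, if every directional derivative of $\phi$ at $x$ is nonnegative. By (1.2), these are also the directional derivatives at $s=0$ of the convex function $M^{\rm L}(\,\cdot\,;x)$. Thus $x$ is critical exactly when $s=0$ minimizes that function, which by convexity is equivalent to

$$\Delta M^{\rm L}(u;x)\le0\qquad\text{whenever }\|u\|_\infty\le1. \tag{1.3}$$

## 2. Step computation

Iteration $k$ uses a radius $\Delta_k>0$ (written $\Delta_k^{\rm P}$ in [5]), a symmetric positive semidefinite matrix $B_k$, and a symmetric matrix $H_k$. These matrices define the models

$$M_k^{\rm B}(s)=M^{\rm L}(s;x_k)+\tfrac12s^TB_ks,\qquad M_k^{\rm H}(s)=M^{\rm L}(s;x_k)+\tfrac12s^TH_ks,$$

whose decreases are $\Delta M_k^{\rm B}(s)=\phi_k-M_k^{\rm B}(s)$ and $\Delta M_k^{\rm H}(s)=\phi_k-M_k^{\rm H}(s)$. Any $\kappa\ge\frac n2\max(\|B_k\|_2,\|H_k\|_2)$ satisfies

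$$\tfrac12s^TB_ks\le\kappa\|s\|_\infty^2\quad\text{and}\quad\tfrac12|s^TH_ks|\le\kappa\|s\|_\infty^2\qquad\text{for all }s. \tag{2.1}$$

### 2.1. The predictor step $s_k^{\rm P}$

The predictor step is a solution of the convex problem

$$\underset{s\in\mathbb R^n}{\text{minimize}}\ \ M_k^{\rm B}(s)\quad\text{subject to}\quad\|s\|_\infty\le\Delta_k. \tag{2.2}$$

In [5] the matrix $B_k$ is positive definite, so that the solution is unique. We do not need uniqueness.

### 2.2. The Cauchy step $s_k^{\rm CP}$

The Cauchy step is a global minimizer of $M_k^{\rm H}$ on the segment $\{\alpha s_k^{\rm P}:0\le\alpha\le1\}$. In particular, $\Delta M_k^{\rm H}(s_k^{\rm CP})\ge0$. The next lemma compares this decrease with that of the linear model in an arbitrary direction.

**LEMMA 2.1.** *Let $\kappa$ satisfy* (2.1). *If $\|u\|_\infty\le1$ and $0<t\le\min(1,1/\Delta_k)$, then*

$$\Delta M_k^{\rm H}(s_k^{\rm CP})\ \ge\ t^3\Delta_k\big(\Delta M^{\rm L}(u;x_k)-2\kappa t\Delta_k\big). \tag{2.3}$$

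*Proof.* Since $B_k$ is positive semidefinite and $t\Delta_ku$ is feasible for (2.2),

$$\Delta M^{\rm L}(s_k^{\rm P};x_k)\ \ge\ \Delta M_k^{\rm B}(s_k^{\rm P})\ \ge\ \Delta M_k^{\rm B}(t\Delta_ku)\ \ge\ t\Delta_k\,\Delta M^{\rm L}(u;x_k)-\kappa t^2\Delta_k^2. \tag{2.4}$$

Since $t^2s_k^{\rm P}$ lies on the segment that defines the Cauchy step,

$$\Delta M_k^{\rm H}(s_k^{\rm CP})\ \ge\ \Delta M_k^{\rm H}(t^2s_k^{\rm P})\ \ge\ t^2\,\Delta M^{\rm L}(s_k^{\rm P};x_k)-\kappa t^4\Delta_k^2. \tag{2.5}$$

The last inequality in each line uses (2.1) and (1.1), with $\lambda=t\Delta_k$ and $\lambda=t^2$, respectively. Substituting (2.4) into (2.5) gives (2.3). ∎

### 2.3. The accelerator step $s_k^{\rm A}$ and the full step $s_k$

Our analysis applies to any full step $s_k$ such that

$$\Delta M_k^{\rm H}(s_k)\ge\eta\,\Delta M_k^{\rm H}(s_k^{\rm CP})\qquad\text{and}\qquad\|s_k\|_\infty\le(1+\tau_f)\Delta_k, \tag{2.6}$$

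where $0<\eta<1$ and $\tau_f>0$ are constants. The steps in [5] are designed to have these properties, and this subsection serves only to confirm that they do.

Every accelerator step in [5] is confined to a trust region, so that $\|s_k^{\rm A}\|_\infty\le\tau_f\Delta_k$. The options are listed below, without those details of the subproblems that do not affect (2.6).

(a) *No accelerator.* The full step is $s_k^{\rm CP}$.

(b) *A tested step* [5, (2.28) and (2.31)]. One variant takes $s_k^{\rm P}+s_k^{\rm A}$ if it decreases $M_k^{\rm H}$ by at least $\eta\,\Delta M_k^{\rm H}(s_k^{\rm CP})$. The other takes $s_k^{\rm CP}+s_k^{\rm A}$ if it decreases $M_k^{\rm H}$ by at least $\Delta M_k^{\rm H}(s_k^{\rm CP})$. Both fall back on $s_k^{\rm CP}$ when the test fails.

(c) *An inequality-constrained step* [5, (2.27)]. Each constraint $[c_k+J_ks]_i\ge0$ that holds at $s_k^{\rm CP}$ is required to hold at $s_k^{\rm CP}+s_k^{\rm A}$. Let $M_k^{\rm A}(s)$ be $M_k^{\rm H}(s_k^{\rm CP}+s)$ with the penalty terms of these constraints deleted. The full step is $s_k^{\rm CP}+\alpha s_k^{\rm A}$, where $\alpha=1$ if $M_k^{\rm A}(s_k^{\rm A})\le M_k^{\rm A}(0)$. Otherwise $\alpha$ minimizes $M_k^{\rm A}(\alpha s_k^{\rm A})$ over an interval $[0,\alpha_0]\subseteq[0,1]$.

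(d) *An equality-constrained step* [5, (2.29)]. One starts from an approximate Cauchy step $s_k^{\rm ACP}$, which has $\|s_k^{\rm ACP}\|_\infty\le\Delta_k$ and $\Delta M_k^{\rm H}(s_k^{\rm ACP})\ge\eta\,\Delta M_k^{\rm H}(s_k^{\rm CP})$. Put $p=g_k+H_ks_k^{\rm ACP}$ and $\mathcal A=\{i:[c_k+J_ks_k^{\rm ACP}]_i\le0\}$. The step $s_k^{\rm A}$ globally minimizes $Q(s)=p^Ts+\frac12s^TH_ks$ subject to $[J_ks]_{\mathcal A}=0$ and $\|s\|_2\le\tau_f\Delta_k$. The full step is $s_k^{\rm ACP}+\alpha s_k^{\rm A}$, where $\alpha\in(0,1]$ keeps the linearized constraints outside $\mathcal A$ satisfied.

**LEMMA 2.2.** *Each of the options* (a)–(d) *gives a step that satisfies* (2.6).

*Proof.* In every option $s_k$ is a vector of infinity norm at most $\Delta_k$, possibly plus $\alpha s_k^{\rm A}$ with $0\le\alpha\le1$. This gives the norm bound. The decrease condition is immediate for (a) and (b).

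In (c), the deleted terms vanish on the segment from $s_k^{\rm CP}$ to $s_k^{\rm CP}+s_k^{\rm A}$. Hence $M_k^{\rm H}(s_k)=M_k^{\rm A}(\alpha s_k^{\rm A})\le M_k^{\rm A}(0)=M_k^{\rm H}(s_k^{\rm CP})$.

In (d), comparison with the feasible points $-s_k^{\rm A}$ and $0$ gives $p^Ts_k^{\rm A}\le0$ and $Q(s_k^{\rm A})\le0$. The penalty term has the same value at $s_k$ and at $s_k^{\rm ACP}$, so $M_k^{\rm H}(s_k)-M_k^{\rm H}(s_k^{\rm ACP})=Q(\alpha s_k^{\rm A})\le\alpha^2Q(s_k^{\rm A})\le0$. ∎

## 3. The algorithm

By Lemma 2.2, the following scheme includes [5, Algorithm 3.1], run until it meets a critical point. We omit the multiplier estimates, since we allow any choice of the matrices and any step that satisfies (2.6).

**ALGORITHM 3.1.** Choose $x_0$, positive numbers $\Delta_0$, $\Delta_u$, and $\tau_f$, and constants $0<\eta<1$, $0<\eta_S\le\eta_{VS}<1$, and $0<\eta_c<1<\eta_e$. For $k=0,1,2,\dots$, do the following.

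1. Stop if $x_k$ is critical.
2. Choose symmetric matrices $B_k$ and $H_k$, with $B_k$ positive semidefinite. Compute $s_k^{\rm P}$, $s_k^{\rm CP}$, and a step $s_k$ satisfying (2.6).
3. Set $r_k=\big(\phi_k-\phi(x_k+s_k)\big)/\Delta M_k^{\rm H}(s_k)$.
4. Set $x_{k+1}=x_k+s_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise.
5. Set

$$\Delta_{k+1}=\begin{cases}\min(\eta_e\Delta_k,\Delta_u)&\text{if }r_k\ge\eta_{VS},\\ \Delta_k&\text{if }\eta_S\le r_k<\eta_{VS},\\ \eta_c\Delta_k&\text{if }r_k<\eta_S.\end{cases}$$

If $x_k$ is not critical, some $u$ violates (1.3) at $x_k$. Lemma 2.1 with this $u$ and a small $t$, together with (2.6), shows that $\Delta M_k^{\rm H}(s_k)>0$. Thus $r_k$ is well defined and $\phi_{k+1}\le\phi_k$. Also, no radius exceeds $\bar\Delta=\max(1,\Delta_0,\Delta_u)$.

## 4. Convergence

When $\{B_k\}$ and $\{H_k\}$ are bounded, we fix one $\kappa$ that satisfies (2.1) for all $k$. One preliminary result is needed. It concerns the model decrease per unit radius,

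$$q_k=\Delta M_k^{\rm H}(s_k)/\Delta_k>0 .$$

**LEMMA 4.1.** *If Algorithm* 3.1 *does not stop and $\{x_k\}$, $\{B_k\}$, and $\{H_k\}$ are bounded, then $\liminf_{k\to\infty}q_k=0$.*

*Proof.* Suppose not. Since every $q_k$ is positive, there is an $\varepsilon>0$ with $q_k\ge\varepsilon$ for all $k$. An iteration with $r_k\ge\eta_S$ has $\phi_k-\phi_{k+1}\ge\eta_S\varepsilon\Delta_k$ and $\Delta_{k+1}\le\eta_e\Delta_k$. Any other iteration has $\Delta_{k+1}=\eta_c\Delta_k$. Hence, for all $k$,

$$\Delta_{k+1}\le\eta_c\Delta_k+\frac{\eta_e}{\eta_S\varepsilon}(\phi_k-\phi_{k+1}). \tag{4.1}$$

The sequence $\{\phi_k\}$ is monotone and bounded, so the last term tends to zero. Since $\{\Delta_k\}$ is bounded and $\eta_c<1$, taking upper limits in (4.1) gives $\Delta_k\to0$.

It now follows from (1.2), (2.1), and the norm bound in (2.6) that

$$|r_k-1|=\frac{|\phi(x_k+s_k)-M_k^{\rm H}(s_k)|}{\Delta M_k^{\rm H}(s_k)}\le\frac{o(\Delta_k)}{\varepsilon\Delta_k}\longrightarrow0 .$$

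Therefore $\Delta_{k+1}=\min(\eta_e\Delta_k,\Delta_u)\ge\Delta_k>0$ for all large $k$, which contradicts $\Delta_k\to0$. ∎

The main theorem follows by passing to the limit in Lemma 2.1.

**THEOREM 4.2.** *Apply Algorithm* 3.1 *with $f$ and $c$ continuously differentiable, and suppose that*

1. *the iterates $\{x_k\}$ are bounded; and*
2. *the matrices $\{B_k\}$ and $\{H_k\}$ are bounded.*

*Then some iterate, or the limit of some subsequence of iterates, is a first-order critical point of problem* ($\ell_1$-$\sigma$).

*Proof.* Assume that no iterate is critical. By Lemma 4.1 and the boundedness of the iterates, there is a subsequence along which $q_k\to0$ and $x_k$ converges to a point $x_*$. Fix $u$ with $\|u\|_\infty\le1$ and $t\in(0,1/\bar\Delta]$. Lemma 2.1 and (2.6) give

$$\Delta M^{\rm L}(u;x_k)\le\frac{q_k}{\eta t^3}+2\kappa\bar\Delta t\qquad\text{for all }k. \tag{4.2}$$

Passing to the limit along the subsequence yields $\Delta M^{\rm L}(u;x_*)\le2\kappa\bar\Delta t$. Letting $t\to0$ gives $\Delta M^{\rm L}(u;x_*)\le0$. Since $u$ was arbitrary, $x_*$ is critical by (1.3). ∎

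Theorem 4.2 contains [5, Theorem 4.3], which reaches the same conclusion when $f$ and $c$ are twice continuously differentiable, each $B_k$ is positive definite, and the steps are given by options (a)–(d).

## 5. Conclusions and future work

For bounded iterates and bounded model Hessians, the convergence of the Gould–Robinson method follows from two inequalities, (2.3) and (4.1). Inequality (2.3) does the work of Lemmas 2.1, 2.4, and 4.1 and Corollaries 1.2, 2.2, 2.5, and 4.2 of [5]. Because the direction $u$ is held fixed, the final limit uses only the continuity of $f$, $c$, $g$, and $J$, rather than that of an optimal value function.

The form of the $\ell_1$ term matters only in section 2.3. For steps that satisfy (2.6), the proof is unchanged if $\sigma\|[\,\cdot\,]^-\|_1$ is replaced by any finite convex function on $\mathbb R^m$, since such a function is Lipschitz continuous on bounded sets.

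A remark following [5, Theorem 4.3] announces a variant, with a different accelerator radius, in which $\|H_k\|_2$ may grow linearly with $k$. That variant is not part of the theorem and is not treated here. It would be interesting to know whether it has an equally short proof.

## REFERENCES

[1] J. V. Burke and A. Engle, *Line search and trust-region methods for convex-composite optimization*, preprint, arXiv:1806.05218, 2018.

[2] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

[3] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] R. Fletcher, *Practical Methods of Optimization, Vol. 2: Constrained Optimization*, John Wiley and Sons, New York, 1981.

[5] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: Global convergence*, SIAM J. Optim., 20 (2010), pp. 2023–2048.

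[6] N. I. M. Gould and D. P. Robinson, *A Second-Derivative Trust-Region SQP Method with a "Trust-Region-Free" Predictor Step*, Technical report RAL-TR-2009-024, Rutherford Appleton Laboratory, Didcot, UK, 2009.

[7] P. Manns, *Convergence of trust-region algorithms in metric spaces*, preprint, arXiv:2412.11991, 2024.

[8] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, eds., Academic Press, New York, 1975, pp. 1–27.

[9] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, preprint, arXiv:2606.30202, 2026.

[10] Y.-X. Yuan, *Conditions for convergence of trust region algorithms for nonsmooth optimization*, Math. Program., 31 (1985), pp. 220–228.
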